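# THE ASYMPTOTIC BENEFIT OF UTILITY-TAILORED SCORES IN GREEDY ACTIVE LEARNING IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Domain-Utility-Sensitive Active Learning (DUSAL) adds a decision utility to a strictly proper score and selects labels greedily. Its convergence theorem leaves open when the addition saves labels. We show that the asymptotic form of this question is undecidable. For any two strongly convex score potentials, either they agree up to scale and an affine term, or no algorithm can determine which makes the posterior concentrate faster. In the second case, for every $L$ we construct one finite model in which, with arbitrarily high prescribed probability, one score has exponential rate $L$ and the other has rate $1$. Only the prior varies, and the winner is determined by the halting problem. The model is well specified, all labels are noisy, updates are exact, and every deployment point can be queried repeatedly. The result covers DUSAL-Hard against its base score for every nontrivial utility table and positive utility weight. We also prove that the rate of a single score cannot be approximated within any constant factor. If one deployment point cannot be queried and two queries are noiseless, convergence itself is undecidable.

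## 1 INTRODUCTION

Bayesian Estimate of Mean Proper Scores (BEMPS) requests the label with the largest expected improvement in a proper score (Tan et al., 2021). DUSAL tailors that score to a decision problem by adding the Bayes value of a utility table, either exactly (Hard) or after smoothing (Soft) (Anonymous, 2027). Its Theorem 4 proves convergence in finite models under a progress assumption. It supplies neither a rate nor a comparison with BEMPS, and the public-data experiments leave that comparison unresolved.

A natural improvement would be a formula for the rate, from which one could read off when utility helps. There is reason to expect one, since the *optimal* rate in a finite model is the value of a linear program (Chernoff, 1959). We prove that the *greedy* rate has no computable formula. The log-odds of competing hypotheses can store counters, and greedy selection can run a program on them despite label noise. Our contributions, all for strongly convex potentials and exact updating, are:

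1. **A dichotomy for pairs of scores.** Two scores either rank all queries identically, or comparing their asymptotic rates is undecidable, even under the promise of an arbitrarily large gap (Theorem 1). For Hard against BEMPS, the gap arises although the utility term vanishes after the first round (Corollary 1).
2. **Inapproximability of the rate.** For every score, it is undecidable whether greedy selection is nearly rate-optimal or slower by a prescribed factor. This persists under approximate maximization of the acquisition (Theorem 2).
3. **Undecidability of convergence.** With one unavailable deployment point and two noiseless queries, no algorithm distinguishes convergence with high probability from failure with high probability (Theorem 3).

The models in the first two results satisfy all assumptions of DUSAL's convergence theorem.

## 2 RELATED WORK

**Guarantees for myopic acquisition.** Golovin et al. (2010) show that information gain and value of information can be far from optimal. Mussmann (2026) determines, up to a constant, the worst-case risk ratio of greedy selection in linear regression. Those results concern the worst instance, whereas ours concern whether performance on a *given* instance can be determined. Mussmann et al. (2022) use parity to hide information from one-step look-ahead, and Theorem 3 borrows that device.

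**Asymptotic design.** Optimal rates for finitely many hypotheses go back to Chernoff (1959), who also showed that a natural deterministic rule can be suboptimal; see also Naghshvar & Javidi (2013). In regular parametric models, myopic information gain has an explicit asymptotic theory (Kujala, 2015). Theorem 2 excludes a general counterpart for proper-score acquisition in finite models.

**Undecidable dynamics.** Undecidability is known for piecewise-constant flows (Asarin et al., 1995), planning with an evolving hidden state (Madani et al., 2003), and replicator dynamics (Andrade et al., 2022). Closest in method, Gamarnik & Katz (2010) simulate counter machines in the deterministic Skorokhod problem. They identify control of noise over infinite time as an obstacle to a stochastic version. Our simulation tolerates noise, although it concerns a different process and does not settle their conjectures.

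Computing by letting the smallest coordinate trigger a fixed increment is the idea of the Waterfall Model (Esolang wiki). Geometrically lengthening phases appear in Shapley's (1964) example for fictitious play. Soloveichik et al. (2008) make errors summable by progressively slowing a stochastic computation. We combine these ideas in a system that every strongly convex score is forced to execute.

## 3 LIMITS OF RATE ANALYSIS FOR PROPER-SCORE ACQUISITION

Let $\mathcal P$ be the set of strictly positive distributions on $K\ge2$ outcomes. A *score* is specified by a finite, strongly convex potential $G:\mathcal P\to\mathbb R$, not necessarily differentiable. The quadratic and logarithmic scores qualify. Two scores are *equivalent* if $G_2-cG_1$ is affine for some $c>0$.

A utility table with rows $u_a$ has Bayes value $V_U(p)=\max_a u_a^\top p$. It is *nontrivial* if $V_U$ is not affine. After DUSAL normalizes the table and removes redundant rows, its potentials with base score $H$ are

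$$G^{\rm hard}=H+\lambda V_U,\qquad G^{\rm soft}(p)=H(p)+\lambda\tau\ln\sum_a e^{u_a^\top p/\tau}.$$

BEMPS uses $H$ alone.

A *model* consists of finite sets of hypotheses and inputs, label distributions $p_\theta^x$, and a reference measure $\mu$ on inputs. Each query returns a fresh, conditionally independent label, as in a replenished pool. Write $\pi_n$ for the exact posterior, $p_n^z$ for the predictive at $z$, and $p_n^{z\mid x,y}$ for its update on label $y$ at $x$. The dispersion and the gain of a query are

$$\mathcal V_n=\mathbb E_{z\sim\mu}\big[\mathbb E_{\theta\sim\pi_n}G(p_\theta^z)-G(p_n^z)\big],\qquad
\Delta_n(x)=\mathbb E_{z\sim\mu}\big[\mathbb E_{y\sim p_n^x}G(p_n^{z\mid x,y})-G(p_n^z)\big].$$

Replacing $G$ by $V_U$ in $\mathcal V_n$ gives the posterior expected decision regret $\mathcal R_n$. For $\beta\in(0,1]$, a policy is *$\beta$-greedy* if $\Delta_n(x_n)\ge\beta\max_x\Delta_n(x)$ in every round. It is *greedy* if $\beta=1$. Ties may be broken arbitrarily.

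A model is *covered* if all label probabilities are positive and every input, including every reference point, is always available.

**Lemma 1 (Convergence in covered models).** *In a covered model, $\max_x\Delta_n(x)\ge c\mathcal V_n^4$ for a constant $c>0$. Under any full-support prior, every $\beta$-greedy policy has $\mathcal V_n\to0$ almost surely.*

The proof is in Appendix B.1. The inequality verifies the progress condition in Assumption 1 of Anonymous (2027).

Logarithms written $\log$ have base two. A run under the true hypothesis $\theta^\star$ has *rate* $r$ if

$$-\tfrac1n\log\big(1-\pi_n(\theta^\star)\big)\to r.$$

We use one result from computability theory. There is a two-counter program for which the set $\mathsf{Halt}$ of integers $k\ge0$ such that it halts from counters $(k,0)$ is undecidable (Minsky, 1967). A *prior family* is a computable sequence $(\pi^k)_{k\ge0}$ of full-support priors with dyadic rational entries.

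### 3.1 COMPARING TWO SCORES

Equivalent scores have proportional gains, because predictives are martingales. They therefore rank queries identically in every model. For all other pairs, comparison is undecidable.

**Theorem 1 (Comparison dichotomy).** *Let $G_1,G_2$ be inequivalent scores, $L\ge2$ an integer, and $\delta\in(0,1/4)$. There are a covered model, a hypothesis $\theta^\star$, and a prior family with $\pi^k(\theta^\star)\ge1-\delta$ such that each entry below holds with $\mathbb P_{\theta^\star}$-probability at least $1-\delta$.*

| Prior $\pi^k$ | Rate of greedy $G_1$ | Rate of greedy $G_2$ |
|---|---|---|
| $k\in\mathsf{Halt}$ | $L$ | $1$ |
| $k\notin\mathsf{Halt}$ | $1$ | $L$ |

*On the same events, dispersion measured by either score decays at the stated rate. For any given nontrivial table, the model can be chosen so that $\mathcal R_n$ does too.*

The proof is in Appendix B.4. A run whose dispersion decays at rate $r$ needs $(1+o(1))\log(1/\zeta)/r$ labels to reach $\mathcal V_n\le\zeta$. Thus one score asymptotically needs $L$ times as many labels as the other, and no algorithm given the prior can tell which. Both orderings occur, so no score dominates an inequivalent one.

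**Corollary 1 (Utility augmentation).** *For every nontrivial table and all $\lambda,\tau>0$, Theorem 1 applies to Hard against BEMPS with any base score, and to Soft against BEMPS with the quadratic base. In the Hard comparison, the model can be chosen so that, on the stated events, the utility term contributes zero to every gain after the first round.*

The proof is in Appendix B.4.

### 3.2 THE RATE OF A SINGLE SCORE

**Theorem 2 (Inapproximability).** *Fix a score, an integer $L\ge2$, $\beta\in(0,1]$, and $\delta\in(0,1/4)$. There are a covered model, a hypothesis $\theta^\star$, and a prior family such that every $\beta$-greedy policy has, with $\mathbb P_{\theta^\star}$-probability at least $1-\delta$, rate $L$ if $k\in\mathsf{Halt}$ and rate $1$ otherwise. In this model, no policy has rate above $L+\frac12$ with positive probability.*

The proof is in Appendix B.3. An estimate of the greedy rate within a factor smaller than $\sqrt L$ would decide $\mathsf{Halt}$. Since $L$ is arbitrary, no constant-factor approximation is possible.

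### 3.3 CONVERGENCE WITHOUT COVERAGE

**Theorem 3 (Undecidable convergence).** *Fix a score, $\beta\in(0,1]$, and $\delta\in(0,1/4)$. There are a finite model, a true hypothesis, a prior family, and $c_0>0$ with the following properties. One reference point is unavailable, two queries are noiseless, and every two hypotheses are distinguished by an available query. For every $\beta$-greedy policy, with probability at least $1-\delta$:*

- *if $k\notin\mathsf{Halt}$, then $\mathcal V_n\ge c_0$ for all $n$;*
- *if $k\in\mathsf{Halt}$, then $\mathcal V_n\to0$, but $\mathcal V_n\ge c_0$ for at least as many rounds as the program takes steps.*

The proof is in Appendix B.5. Hence the progress assumption cannot be replaced by a decidable condition that characterizes convergence with high probability. Even among the convergent instances, the waiting time has no computable bound in terms of the prior.

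## 4 THE CONSTRUCTION

**Greedy selection follows the leading alternative.** Near a concentrated posterior, the gain of a query depends on $\chi^2$-divergences, while the drift of the log-odds depends on Kullback–Leibler divergences from the truth. These can be set almost independently. Suppose a label is rare under the truth. An alternative that makes it common has large $\chi^2$-divergence. An alternative that makes it rarer still has small $\chi^2$-divergence but any desired drift. We give each alternative its own query, which is selected only when that alternative nearly leads and which moves all log-odds by a prescribed mean vector.

**The log-odds run a program.** We describe the log-odds through the contents of auxiliary *tanks*. Each query moves content among four tanks, and the leading alternative is the one whose four tanks omit the least content. Counters are stored as ratios of contents. Every instruction multiplies the scale by $2^{16}$, so the relative errors caused by label noise are summable. Adding a constant to all drifts of a query changes the learning rate without affecting the program.

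**One query selects the program.** We use two copies of the program. One learns quickly only after halting, and the other only before. Two opening queries start the respective copies. Inequivalent scores weigh two suitable segments of the simplex in different proportions, which lets us make them choose different opening queries.

## 5 LIMITATIONS AND CONCLUSION

DUSAL's convergence theorem cannot be extended to a computable formula for the rate, a constant-factor estimate of it, or a complete test for asymptotic benefit from utility. Sufficient conditions and loose bounds remain possible, as do sharp results for restricted model classes.

The examples use repeated queries, extremely small prior masses, and likelihoods that solve exact equations. We do not prove stability under perturbation of those likelihoods. The rates describe posterior error, dispersion, and posterior expected regret along typical runs. They do not describe realized cost at practical budgets or explain the public-data results of Anonymous (2027). Batch selection is not treated.

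## REFERENCES

G. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.

Anonymous. Active learning with utility-tailored strictly proper scores. Under review at ICLR, 2027.

E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138, 1995.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30, 1959.

Esolang wiki. The Waterfall Model. esolangs.org.

D. Gamarnik and D. Katz. Stability of Skorokhod problem is undecidable. arXiv:1007.1694, 2010.

D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *NeurIPS*, 2010.

J. Kujala. Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. arXiv:1506.05483, 2015.

O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

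M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

S. Mussmann et al. Active learning with expected error reduction. arXiv:2211.09283, 2022.

M. Naghshvar and T. Javidi. Active sequential hypothesis testing. *Annals of Statistics*, 41, 2013.

L. Shapley. Some topics in two-person games. In *Advances in Game Theory*, 1964.

D. Soloveichik, M. Cook, E. Winfree, and J. Bruck. Computation with finite stochastic chemical reaction networks. *Natural Computing*, 7, 2008.

W. Tan, L. Du, and W. Buntine. Diversity enhanced active learning with strictly proper scoring rules. In *NeurIPS*, 2021.

## A NOISE-TOLERANT SIMULATION

This appendix is deterministic. Constants in $O(\cdot)$ depend only on the program.

### A.1 TANKS AND MODES

**The program.** An instruction is a jump, an increment followed by a jump, or a test: "if $c_i=0$, go to $q'$; otherwise decrement $c_i$ and go to $q''$." Replace the halting instruction by a *terminal loop* of three jumps. Insert jumps so that the control graph has no cycles of length one or two and every test has distinct successors. Take two disjoint copies, indexed by $\sigma\in\{+,-\}$. Add a start instruction whose two successors are their initial instructions.

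**Tanks.** A state $X$ assigns a real content to each tank. Instruction $q$ has three *public* tanks $J_q=\{s_q,a_q,b_q\}$. At scale $S$, the ideal contents representing counters $(c_1,c_2)$ are

$$S\,\big(1,\ 4^{c_1}/2,\ 4^{c_2}/2\big).\tag{1}$$

**Modes.** A mode $e$ has an *entry triple* of tanks, one or two *sources* in that triple, and a *fresh* tank $f_e$ outside it. Its support $W_e$ consists of these four tanks. Its increment $v_e$ is $-1$ on sources, positive on $f_e$, nonnegative on the rest of $W_e$, and zero elsewhere. Removing one source from $W_e$ gives an *exit triple*. We use three constructions, with unspecified increments equal to zero.

- A *transfer* to $q'$ with counter change $(d_1,d_2)$ is a chain of three modes, each entered at the exit triple of the preceding one. Their sources are the current $s$-, $a$-, and $b$-tanks, in that order. Their fresh tanks are $s_{q'},a_{q'},b_{q'}$, with increments $2^{16}$, $2^{16}4^{d_1}$, and $2^{16}4^{d_2}$.
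- A *race* for $c_1$ has entry triple $J_q$ and sources $s_q,a_q$. It fills a new private tank $r_q$ with increment $1$.
- Each exit triple of the race enters a *restoration*, whose source is $r_q$. It has increment $1$ on the surviving source of the race and on a new private tank, which takes over the role of the exhausted source.

Jumps and increments consist of one transfer. A test of $c_1$ consists of a race followed, on each branch, by a restoration and a transfer. If $a_q$ is exhausted, the transfer goes to $q'$. If $s_q$ is exhausted, it goes to $q''$ with $d_1=-1$. Tests of $c_2$ use $b_q$ in place of $a_q$.

The start instruction has two transfers. Call their first modes $e_\pm$ and the fresh tanks of those modes $f_\pm$. Let $\mathcal E$ be the set of all modes and $m=|\mathcal E|$.

**Lemma 2 (Locality).** *Let $e$ have entry triple $J$, and let $e'\ne e$ satisfy $J\subset W_{e'}$. Then either $\{e,e'\}=\{e_+,e_-\}$, or $W_{e'}=J\cup\{t\}$ for a source $t\ne f_e$ of $e'$.*

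In the second case we call $e'$ *incoming*.

*Proof.* Within one instruction, each mode introduces a new tank, and a removed tank never returns along its branch. Distinct branches introduce distinct tanks. Hence a triple lies only in the supports of the modes immediately before and after it. The fourth tank of the preceding mode is a removed source, so it differs from $f_e$.

It remains to consider other instructions. A mode of instruction $q$ uses only private tanks of $q$ and public tanks of $q$ and of one successor. An intermediate triple contains a private tank, or public tanks from both ends of a control edge. Since there are no two-cycles, it lies in no support of another instruction. A public triple $J_q$ lies in a support of another instruction only for the last mode of a transfer into $q$. The fourth tank of that mode is its $b$-source, whereas $f_e$ is an $s$-tank or $r_q$. ∎

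### A.2 APPROXIMATE RUNS

Define the *deficit* of a mode by the linear functional

$$Y_e(X)=\sum_{t\notin W_e}X_t.$$

For $B\ge1$, a *$B$-run* is any sequence $X(n+1)=X(n)+v_{e_n}$ satisfying

$$Y_{e_n}(X(n))\le\min_eY_e(X(n))+B+n^{2/3}.\tag{2}$$

**Lemma 3 (One stage).** *There is a constant $C$ with the following property. Let $e$ have entry triple $J$, let $E\ge1$, and suppose that at time $n_0$ of a $B$-run:*

1. *$|X_t|\le E$ outside $J$;*
2. *all contents in $J$ are at least $CE$, as is the absolute difference between the source contents if $e$ is a race;*
3. *$B+(n_0+2D)^{2/3}\le E$, where $D$ is the smallest source content.*

*Let $n_1$ be the first subsequent time at which a source of $e$ has content at most $8E$. If $e=e_\pm$, assume that $e_\mp$ is not used while only $e$ has been used since $n_0$.*

*Then $n_1\le n_0+2D$, and the exhausted source is the one with initial content $D$. Mode $e$ is used $D+O(E)$ times, and the remaining $O(E)$ steps use incoming modes. In particular,*

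$$X(n_1)=X(n_0)+Dv_e+O(E).$$

*Outside the resulting exit triple, $|X_t(n_1)|\le8E$. Throughout the stage, $\min_jY_j(X)=O(E)$.*

*Proof.* We show inductively that only $e$ and incoming modes are used before $\min(n_1,n_0+2D)$. The tolerance in (2) is at most $E$ during this period.

While the claim holds, $X_{f_e}$ does not decrease, so $X_{f_e}\ge-E$. Contents outside $W_e$ do not increase. An incoming mode $e'$ with fourth tank $t$ has

$$Y_{e'}-Y_e=X_{f_e}-X_t,$$

so it can be used only when $X_t\ge-2E$. Each use lowers $X_t$ by one. Incoming modes are therefore used at most $4mE$ times in total, and all contents outside $W_e$ stay in $[-3E,E]$.

Before $n_1$, every source of $e$ exceeds $8E$. So do the other tanks in $J$ if $C$ is large, because they have lost only $O(E)$. A mode $e'$ whose support omits a tank of $J$ thus has

$$Y_{e'}-Y_e=\sum_{t\in W_e\setminus W_{e'}}X_t-\sum_{t\in W_{e'}\setminus W_e}X_t\ge8E-E-4E>E.$$

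It cannot be used, and Lemma 2 completes the induction.

After $N$ uses of $e$, each source has its initial content minus $N$, up to $O(E)$. For large $C$, this forces $n_1\le n_0+2D$, identifies the exhausted source, and gives $N=D+O(E)$. That source ends in $(8E-1,8E]$. Finally, every content is at least $-3E$ and $Y_e=O(E)$ throughout, which bounds the minimum deficit on both sides. ∎

Fix $\Lambda>B$ and put $T=T_04^{8k}$. Let $X^k$ have contents $T(1,4^k/2,1/2)$ in the start triple and zero elsewhere. Let $X^{k,\sigma}$ be $X^k$ with content $\Lambda$ added to $f_\sigma$.

**Proposition 1 (Simulation).** *If $T_0$ is large enough in terms of $B$, $\Lambda$, and the program, every $B$-run from $X^{k,\sigma}$ has the following form. Time divides into nonempty finite intervals, one for the start instruction and one for each successive instruction executed by copy $\sigma$ from $(k,0)$. Each interval uses a mode of its instruction, and otherwise uses only modes of that instruction or its control-graph predecessors. Only $o(n)$ of the first $n$ steps use modes outside the current instruction. Moreover, $\min_jY_j(X(n))=o(n)$.*

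*Proof.* Number the executed instructions by $l\ge0$, beginning with the start instruction, and set

$$S_l=2^{16l}T,\qquad E_l=2^{15l}T^{3/4}.$$

We prove inductively that instruction $l$ begins with all contents outside its public triple bounded by $E_l$ in absolute value. Inside the triple, the contents equal (1) at scale $S_l$, with relative errors at most

$$C'\sum_{i<l}E_i/S_i\le2C'T^{-1/4}\le\tfrac1{10}.\tag{3}$$

Here $C'$ depends only on the program. The claim holds at $l=0$ once $E_0\ge\Lambda$.

An instruction has at most five stages. Apply Lemma 3 successively with $E=E_l,8E_l,\dots,8^4E_l$. The final bound outside the exit triple is at most $8^5E_l=E_{l+1}$. We check the remaining hypotheses.

*Contents.* The ideal ratio of a counter tank to the $s$-tank is $1/2$ for a zero counter and at least $2$ otherwise. By (3), a race has gap at least $0.35S_l$ and takes the correct branch. A race followed by restoration returns the three original contents up to $O(E_l)$. All entry contents are therefore at least $S_l/4$, which exceeds $8^4CE_l$ for large $T_0$.

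*Tolerance.* The counters are at most $k+l$, so each stage has $D\le2\cdot4^{k+l}S_l$. Summing the bounds $2D$ over all stages so far gives $n_0+2D\le40\cdot4^k2^{18l}T$. For large $T_0$,

$$B+(n_0+2D)^{2/3}\le B+(40T_0)^{2/3}4^{6k}2^{12l}\le T_0^{3/4}4^{6k}2^{15l}=E_l.$$

*First stage.* After $n$ uses of $e_\sigma$ alone, $Y_{e_{-\sigma}}-Y_{e_\sigma}=\Lambda+2^{16}n>B+n^{2/3}$. Thus $e_{-\sigma}$ is excluded.

The transfer multiplies the three contents by their prescribed factors, up to additive errors $O(E_l)$. Multiplication preserves relative error, so the whole instruction increases it by $O(E_l/S_l)$. This proves the induction.

During instruction $l\ge1$, the elapsed time is at least $S_{l-1}/5$. The minimum deficit and the total number of incoming steps so far are $O(E_l)$. Both are $o(n)$, since $E_l/S_{l-1}\to0$. ∎

## B FORMAL PROOFS

### B.1 BASIC ESTIMATES

We call the bracketed terms in $\mathcal V_n$ and $\Delta_n(x)$ the *local dispersion* and *local gain* at $z$. By Jensen's inequality, a local gain lies between zero and the local dispersion.

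*Proof of Lemma 1.* Let $\varsigma_z^2$ be the largest posterior variance of a coordinate $p_\theta^z(y)$. The potential is Lipschitz on the convex hull of the model's distributions, so the local dispersion at $z$ is $O(\varsigma_z)$. Querying $z$ and observing the maximizing $y$ moves that predictive coordinate by $\varsigma_z^2/p_n^z(y)$. The expected squared movement is thus at least $\varsigma_z^4$. Strong convexity gives $\Delta_n(z)\ge c\mu(z)\varsigma_z^4$, proving the inequality.

The rest follows the argument of Anonymous (2027). Under the prior-predictive law, $\Delta_n(x_n)$ is the expected decrease in dispersion, so $\mathbb E\sum_n\Delta_n(x_n)\le\mathcal V_0$. Hence every $\beta$-greedy policy satisfies

$$\max_x\Delta_n(x)\to0\quad\text{almost surely}.\tag{4}$$

This also holds under each hypothesis with positive prior mass, and it does not require coverage. Together with the inequality, it gives $\mathcal V_n\to0$. ∎

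At the reference points used for Theorems 1 and 2, one hypothesis $\theta$ predicts some $p'$ and all others predict some $p\ne p'$. Put $w=\pi_n(\theta)$ and $\varphi(w)=G(p+w(p'-p))$. By strong convexity and Lipschitz continuity, the local dispersion satisfies

$$cw(1-w)\le w\varphi(1)+(1-w)\varphi(0)-\varphi(w)\le Cw.\tag{5}$$

The local gain of $x$ is $\mathbb E\varphi(w')-\varphi(w)$, where $w'=w\,p_\theta^x(y)/p_n^x(y)$.

### B.2 THE MODELS

A *binary query* with parameter $q$ returns outcome $1$ with probability $q$. Otherwise it returns a uniformly chosen other outcome, which we record as $0$.

**Speeds.** In copy $+$, set $\kappa_e=L$ for modes of the terminal loop and $\kappa_e=1$ for all other modes. In copy $-$, reverse these values. Start modes have $\kappa_e=1$. Choose a negative power of two $h$ with $h\|v_e\|_1\le1/2$ for all $e$, and define

$$R_{ej}=\kappa_e+hY_j(v_e)\in[\tfrac12,L+\tfrac12].\tag{6}$$

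Since $v_e$ is supported on $W_e$, we have $R_{ee}=\kappa_e$.

**Core model.** The hypotheses are $\theta^\star$ and $\theta_j$ for $j\in\mathcal E$. Each mode has a binary query $x_e$, with parameter $\alpha\le1/8$ under $\theta^\star$. Its parameter $q_{ej}$ under $\theta_j$ is determined by

$$\mathrm{kl}(\alpha,q_{ej})=R_{ej},\qquad q_{ee}>\alpha,\qquad q_{ej}<\alpha\quad(j\ne e),\tag{7}$$

where $\mathrm{kl}$ is Bernoulli relative entropy in bits. The solutions exist because $\mathrm{kl}(\alpha,\cdot)$ ranges from zero to infinity on each side of $\alpha$. Also $q_{ee}\ge1/2$, because $1\le R_{ee}\le-\log(1-q_{ee})$.

There are equally weighted reference points $z_j$, $j\in\mathcal E$. At $z_j$, hypothesis $\theta_j$ predicts $p'$ and all others predict $p$. Choose $p\ne p'$ in $\mathcal P$ so that, for each of the one or two scores under consideration,

$$\varphi(w)=\varphi(0)+\varphi'(0)w+c_\varphi w^2+o(w^2),\qquad c_\varphi>0.\tag{8}$$

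Almost every $p$ on any line has this property. Indeed, the derivative of a convex function is monotone and hence differentiable almost everywhere, and strong convexity gives $c_\varphi>0$.

For Theorem 2, we also take $\mathrm{KL}(p\|p')\le1$. When a table is given in Theorem 1, we instead take $p,p'$ in the interiors of different Bayes regions.

**Switch.** The following extension is used only for Theorem 1. Call $(\bar p,d)$ *admissible* if $d\ne0$, both $\bar p$ and $\bar p+3d$ lie in $\mathcal P$, and both functions $t\mapsto G_i(\bar p+td)$ are differentiable at $0$ and $1$. Let $\Phi_i(\bar p,d)>0$ be the derivative at $1$ minus the derivative at $0$.

**Lemma 4 (Separating segments).** *If $G_1,G_2$ are inequivalent, there are admissible pairs $(p_\pm,d_\pm)$ and positive rationals $\omega_\pm$ with sum $1/2$ such that*

$$\omega_+\Phi_1(p_+,d_+)>\omega_-\Phi_1(p_-,d_-),\qquad \omega_+\Phi_2(p_+,d_+)<\omega_-\Phi_2(p_-,d_-).$$

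*Proof.* It suffices to show that $\Phi_2/\Phi_1$ is nonconstant. Suppose it always equals $c>0$. On any line, $G_2-cG_1$ is locally Lipschitz and has equal derivatives at any two sufficiently close points where both restrictions are differentiable. It is therefore affine on every line, and hence on $\mathcal P$. This contradicts inequivalence. ∎

Let $\eta>0$ be a lower bound for all coordinates on the segments $[p,p']$ and $[p_\pm,p_\pm+3d_\pm]$. Fix a dyadic $0<\rho\le\min(\eta,\delta)/4$. Add the following hypotheses and inputs.

- Two hypotheses $\theta_\pm$. At every $x_e$, both have the parameter $q^\circ<\alpha$ with $\mathrm{kl}(\alpha,q^\circ)=2L+3$.
- Two reference points $z_\pm$ with weights $\omega_\pm$; the points $z_j$ share the remaining half equally. At $z_\sigma$, hypothesis $\theta_\sigma$ predicts $p_\sigma+(3-2\rho)d_\sigma$ and all others predict $p_\sigma$.
- Two binary queries $x_\pm$, specified by the table below.

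| Hypothesis | $\theta^\star$ | $\theta_j$, $j\in\mathcal E$ | $\theta_\sigma$ | $\theta_{-\sigma}$ |
|---|---|---|---|---|
| Probability of $0$ at $x_\sigma$ | $1-\rho$ | $(1-\rho)2^{-h\Lambda\mathbf 1[f_\sigma\notin W_j]}$ | $\varepsilon^2$ | $\varepsilon$ |

All inputs are available, so both models are covered.

**Order of constants.** We choose a small rational $\alpha$, then the constants $A$ and $B$ of Appendix B.3. Next we choose $\Lambda>B$ and $T_0$ as in Proposition 1, both multiples of $2/h$. Finally we choose a large integer $\Gamma$ and set $\varepsilon=2^{-2\Gamma-3A-1}$. None depends on $k$.

### B.3 GREEDY SELECTION EXECUTES THE PROGRAM

Write $w_j=\pi_n(\theta_j)$ and $w=\max_{j\in\mathcal E}w_j$. Conditions on $\theta_\pm$ are omitted in the core model.

**Lemma 5 (Leading alternative).** *For sufficiently small $\alpha$, there is $w_0>0$, independent of $\Lambda,\Gamma,\varepsilon$, with the following property. If $1-\pi_n(\theta^\star)\le w_0$ and $w_\pm\le w^2$, every $\beta$-greedy query is some $x_e$ with $w_e\ge\sqrt\beta\,w/16$.*

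*Proof.* Take $w_0\le\alpha/2$. Every predictive probability is at least half its value under $\theta^\star$, and $p_n^{x_e}(1)\in[\alpha/2,2\alpha]$. For $j\in\mathcal E$, put

$$\chi_{xj}=\sum_y\frac{(p_{\theta_j}^x(y)-p_n^x(y))^2}{p_n^x(y)}.$$

By (7),

$$\frac1{32\alpha}\le\chi_{x_e,e}\le\frac4\alpha,\qquad \chi_{x_e,j}\le16\alpha\quad(j\ne e).$$

For every other query, $\chi_{xj}\le1/\min_yp_n^x(y)=O(1)$. Constants in this proof do not depend on $\alpha,\Lambda,\Gamma,\varepsilon$.

For fixed $\alpha$, hypothetical weights are bounded multiples of current weights. By (8), for small enough $w_0$ the local gain at $z_j$ differs from $c_\varphi\chi_{xj}w_j^2$ by at most $w_j^2$. By (5), the local gains at $z_\pm$ are $O(w^2)$. With $c=c_\varphi\mu(z_e)$, we obtain

$$\Delta_n(x_e)=c\chi_{x_e,e}w_e^2+O(w^2),$$

while every other query has gain $O(w^2)$. The maximum gain is at least $cw^2/(32\alpha)-O(w^2)$. For small $\alpha$, a $\beta$-greedy query must therefore be some $x_e$ with $w_e^2\ge\beta w^2/256$. ∎

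Define the log-odds $\ell_j(n)=\log\big(\pi_n(\theta^\star)/\pi_n(\theta_j)\big)$.

**Proposition 2 (Execution under noise).** *Suppose that at some round, renumbered $0$,*

$$\ell_j(0)=\bar\ell+hY_j(X^{k,\sigma})\quad(j\in\mathcal E),\qquad \bar\ell\in[\Gamma-1,\Gamma],\qquad \ell_\pm(0)\ge\log(1/\varepsilon).$$

*For every $\beta$-greedy policy, the following hold with $\mathbb P_{\theta^\star}$-probability at least $1-\delta/2$. All queries have the form $x_{e_n}$, and their modes form a $B$-run from $X^{k,\sigma}$. At all times, $1-\pi_n(\theta^\star)\le(m+2)2^{A+1-\Gamma}$. The rate equals the eventual speed of the instructions executed by copy $\sigma$ on input $k$.*

*Proof.* A query $x_e$ increases $\ell_j$ by $R_{ej}$ in conditional mean, and increases $\ell_\pm$ by $2L+3$. Let $\xi_j(n)$ be the sum of the centered increments over rounds before $n$ that use a query of this form. These martingales have increments bounded by some $b$ independent of $\Lambda,\Gamma,\varepsilon,k$. By Azuma's inequality, the event

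$$|\xi_j(n)|\le A+\tfrac h2n^{2/3}\quad\text{for all }j,n\tag{9}$$

fails with probability at most

$$2(m+2)\sum_{n\ge1}\exp\!\Big(-\frac{(A+hn^{2/3}/2)^2}{2b^2n}\Big).$$

The sum tends to zero as $A\to\infty$. Choose an integer $A$ making the bound at most $\delta/2$, and set $B=\big(2A+\log(16/\sqrt\beta)\big)/h$.

Work on (9), and suppose the first $n$ queries were $x_{e_0},\dots,x_{e_{n-1}}$. Put $X(n)=X^{k,\sigma}+\sum_{i<n}v_{e_i}$. By (6),

$$\ell_j(n)=\bar\ell+\sum_{i<n}\kappa_{e_i}+hY_j(X(n))+\xi_j(n)\qquad(j\in\mathcal E).\tag{10}$$

The initial deficits are nonnegative, and that of $e_\sigma$ is zero. The drift bounds and $|\xi_j(n)|\le A+n/2$ give

$$\ell_j(n)\ge\Gamma-1-A,\qquad \ell_{e_\sigma}(n)\le\Gamma+A+(L+1)n,$$

$$\ell_\pm(n)\ge\log(1/\varepsilon)-A+(2L+2)n\ge2\ell_{e_\sigma}(n)+1.$$

These imply the claimed bound on $1-\pi_n(\theta^\star)$. For large $\Gamma$, that bound is at most $w_0$, and the last inequality gives $w_\pm\le w^2$.

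By Lemma 5, the next query is some $x_{e_n}$ with $\ell_{e_n}\le\min_j\ell_j+\log(16/\sqrt\beta)$. Equations (9) and (10) turn this into (2). By induction, the modes form a $B$-run.

Proposition 1 and (10) now give $\min_j\ell_j(n)=\kappa n+o(n)$, where $\kappa$ is the eventual speed. The error $1-\pi_n(\theta^\star)$ is within constant factors of $2^{-\min_j\ell_j(n)}$, so the rate is $\kappa$. ∎

*Proof of Theorem 2.* Use the core model with $\pi^k(\theta_j)=2^{-\Gamma-hY_j(X^{k,+})}$ and the remaining mass on $\theta^\star$. The exponents are computable integers, and $\pi^k(\theta^\star)\ge1/2$ for large $\Gamma$. Proposition 2 gives the two rates.

For the upper bound, fix $j$. Every query has relative entropy at most $L+1/2$ from $\theta^\star$ to $\theta_j$. Under any policy, the strong law for bounded martingale differences gives $\ell_j(n)\le(L+1/2)n+o(n)$ almost surely. Finally, $1-\pi_n(\theta^\star)\ge1/(1+2^{\ell_j(n)})$. ∎

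### B.4 THE FIRST QUERY DETERMINES THE COMPARISON

*Proof of Theorem 1.* Use the model with the switch, take $\beta=1$, and choose constants that work for both scores. Set

$$\pi^k(\theta_\pm)=\rho,\qquad \pi^k(\theta_j)=2^{-\Gamma-hY_j(X^k)}\quad(j\in\mathcal E),$$

with the remaining mass on $\theta^\star$. That mass is at least $1-\delta$ for large $\Gamma$. All limits below are as $\Gamma\to\infty$, so that $\varepsilon\to0$, and are uniform in $k$.

*The first query is $x_+$ or $x_-$.* Fix either score $G_i$, and put

$$\varphi_\sigma(t)=G_i\big(p_\sigma+t(3-2\rho)d_\sigma\big),\qquad u=1/(3-2\rho)>1/4.$$

Exchanging the two copies preserves the prior and exchanges the likelihoods of $x_+$ and $x_-$. These queries therefore have the same predictive probabilities $P_0,P_1$, and $P_1\to\rho(3-2\rho)$.

Under either query, the updated weight of $\theta_\sigma$ tends to a variable on $\{0,u\}$ with mean $\rho$. Let $b_\sigma$ be its Jensen gap under $\varphi_\sigma$. Let $b'_\sigma$ be the gap of the variable on $\{0,1/4\}$ with the same mean. Strict convexity gives $b_\sigma>b'_\sigma>0$.

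Querying a reference point leaves the weight of $\theta_\sigma$ in $[0,\rho/\eta]\subset[0,1/4]$, so its local gain at $z_\sigma$ is at most $b'_\sigma$. Querying $x_e$ changes that weight by $2\rho|q^\circ-p_0^{x_e}(1)|\le\alpha$ in expected absolute value, for large $\Gamma$. Since $\varphi_\sigma$ is Lipschitz, this local gain is also at most $b'_\sigma$ if $\alpha$ was chosen small enough. By (5), the gains at all $z_j$ tend to zero. Thus $x_+$ and $x_-$ beat every other query for large $\Gamma$.

*The scores choose differently.* By symmetry, $x_+$ and $x_-$ have exactly the same total gain over the points $z_j$. At $z_\sigma$, the local gain of $x_\sigma$ minus that of $x_{-\sigma}$ is

$$P_1\Big[\varphi_\sigma\Big(\tfrac{\rho(1-\varepsilon^2)}{P_1}\Big)-\varphi_\sigma\Big(\tfrac{\rho(1-\varepsilon)}{P_1}\Big)\Big]-P_0\Big[\varphi_\sigma\Big(\tfrac{\rho\varepsilon}{P_0}\Big)-\varphi_\sigma\Big(\tfrac{\rho\varepsilon^2}{P_0}\Big)\Big].$$

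After division by $\rho(\varepsilon-\varepsilon^2)$, this is a difference of chord slopes over intervals shrinking to $u$ and to $0$. The convex function $\varphi_\sigma$ is differentiable at both points. Hence

$$\frac{\Delta_0(x_+)-\Delta_0(x_-)}{\rho(\varepsilon-\varepsilon^2)}\to(3-2\rho)\big[\omega_+\Phi_i(p_+,d_+)-\omega_-\Phi_i(p_-,d_-)\big].$$

By Lemma 4, for large $\Gamma$ greedy $G_1$ selects $x_+$ and greedy $G_2$ selects $x_-$.

*The chosen copy runs.* Under $\theta^\star$, query $x_\sigma$ returns $0$ with probability $1-\rho$. This label adds $h\Lambda\mathbf 1[f_\sigma\notin W_j]$ to $\ell_j$, which replaces $X^k$ by $X^{k,\sigma}$. It also leaves $\ell_\pm\ge\log(1/\varepsilon)$. Proposition 2 gives the stated rates, with total failure probability at most $\rho+\delta/2\le\delta$.

Every alternative has its own reference point. By (5), the dispersion under either score is eventually within constant factors of $1-\pi_n(\theta^\star)$. The upper bound in (5) also holds for $V_U$. If $p,p'$ lie inside different Bayes regions, the local regret at $z_j$ is a fixed positive multiple of $w_j$ once $w_j$ is small. Since $w_\pm\le w^2$, the regret $\mathcal R_n$ has the same rate. ∎

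*Proof of Corollary 1.* Suppose $H+\lambda V_U-cH$ is affine. Restricting to the interior of a Bayes region forces $c=1$, so $V_U$ is affine, a contradiction. For Soft, the log-sum-exp term is analytic, nonaffine, and of linear growth on the affine hull of $\mathcal P$. It cannot agree with a quadratic polynomial on $\mathcal P$. Both pairs are therefore inequivalent.

In the Hard comparison, both potentials are differentiable along each reference segment at its endpoint $w=0$. The piecewise-linear function $V_U$ is thus affine along the segment near that endpoint. After the first round, Proposition 2 bounds all current and hypothetical alternative weights by a constant times $2^{-\Gamma}$. For large $\Gamma$, every update stays in these affine pieces, and the utility gain is zero. ∎

**Algebraic entries.** The examples need not contain uncomputable numbers. Suppose the potentials are twice continuously differentiable off finitely many hyperplanes, as holds for Hard, Soft, and BEMPS with quadratic or logarithmic base. The proof of Lemma 4 then works with endpoints off those hyperplanes, because a continuous function that is affine on a dense set of lines is affine. By continuity, all segment endpoints can be taken rational. The equations defining $q_{ej}$ and $q^\circ$ become polynomial equations after exponentiation and clearing denominators in the exponents. Every entry of the model is then algebraic.

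### B.5 UNDECIDABLE CONVERGENCE

*Proof of Theorem 3.* Start from the model and priors of Theorem 2. Extend each hypothesis by two signs $\nu_1,\nu_2$, independent and uniform under the prior. The truth is $\theta^\star$ with any fixed signs. Make three changes.

- Add noiseless queries revealing $\nu_1$ and $\nu_2$, respectively.
- Give half of the reference mass to an unavailable point $z_\oplus$, whose distribution is $p$ if $\nu_1=\nu_2$ and $p'$ otherwise.
- For terminal-loop modes, change the parameter of $x_e$ under $\theta^\star$ to $\alpha(1+\nu_1/2)$.

The points $z_j$ and the two sign queries distinguish all hypotheses.

Until a terminal-loop query is answered, the signs remain uniform and independent of the core hypothesis. Their product is independent of any single label, so every local gain at $z_\oplus$ is zero. The sign queries have zero gain and are not selected. All other gains are half their core values, since averaging over $\nu_1$ recovers the core likelihoods. Up to the selection of the first terminal-loop query, the process is therefore a $\beta$-greedy run in the core model. During this period,

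$$\mathcal V_n\ge c_0:=\tfrac12\Big[\tfrac12G(p)+\tfrac12G(p')-G\big(\tfrac{p+p'}2\big)\Big]>0.$$

Work on the event of Proposition 2 for that core run. Terminal-loop instructions have successors only within their loop. By Proposition 1, their modes are never used if $k\notin\mathsf{Halt}$. If $k\in\mathsf{Halt}$, one is eventually used, but only after the simulated program has halted. This proves both lower bounds on $\mathcal V_n$.

Consider the posterior just after the first terminal-loop label. Given the preceding history, the probabilities of that label under $\nu_1=1$ and $\nu_1=-1$ differ by at least $\alpha/2$. Thus the posterior mean of $\nu_1$ has absolute value at least $\alpha/4$. Revealing $\nu_2$ now moves the probability of $\nu_1=\nu_2$ by at least $\alpha/8$. By strong convexity, its gain is at least $c\alpha^2$, with $c>0$ independent of $\Gamma$.

Every other query still has zero local gain at $z_\oplus$, because $\nu_2$ is uniform and independent of everything else. By (5) and Proposition 2, its gain at the points $z_j$ is $O(2^{A-\Gamma}/\alpha)$. For large $\Gamma$, every $\beta$-greedy policy must therefore reveal $\nu_2$ next.

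From then on, revealing $\nu_1$ would remove all local dispersion at $z_\oplus$. That local dispersion is consequently at most $2\max_x\Delta_n(x)$. The argument of Lemma 1 bounds the local dispersion at each available point $z_j$ by $O\big((\max_x\Delta_n(x))^{1/4}\big)$. Equation (4) gives $\mathcal V_n\to0$. ∎
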